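# Exact separation rates for detecting dependence in a model of Poissonian interactions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ parents, spread uniformly over a recording time $T$, produces children according to a Poisson process with intensity $h$. The children are observed among orphans of unknown rate. For testing $h=0$, Sansonnet and Tuleau-Malot obtained the separation rate $(\ln n/n)^{\gamma/(1+2\gamma)}$ over alternatives of Besov smoothness $\delta$ and weak Besov sparsity $\gamma$, when $T$ is proportional to $n$ and $2\delta>\gamma/(1+2\gamma)$. We determine the minimax rate, up to constants, for all $\delta$, $\gamma$ and $T\ge4$. For $T\ge\sqrt n$ it is
$$\min\Big\{n^{-1/4},\ n^{-\frac{2\delta}{1+4\delta}},\ (\ln n/n)^{\frac{\gamma}{1+2\gamma}}\Big\},$$
and further regimes appear for shorter recordings. We also determine the optimal adaptive rate, in which the usual $\ln\ln n$ is replaced by $\ln\ln\ln n$. When $T\ge C\sqrt n$, the results extend to children with unknown self-excitation.

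## 1 Introduction

When two neurons are recorded together, one wants to know whether the spikes of the first trigger spikes of the second. Such an influence may be weak and confined to a few narrow ranges of delays. This paper determines how weak it can be and still be detected.

We work in the model of Sansonnet and Tuleau-Malot [18]. The parents $U_1,\dots,U_n$ are independent and uniform on $[0,T]$. Given the parents, the children form a Poisson process
$$N_c=\sum_{i=0}^nN^i\qquad\text{with intensity}\qquad \mu_c+\sum_{i=1}^nh(t-U_i).\tag{1.1}$$
Here $N^0$ consists of orphans of unknown rate $\mu_c>0$, and $N^i$ has intensity $h(\cdot-U_i)$. Being an intensity, the reproduction function $h$ is nonnegative. We test $\mathcal H_0$: "$h=0$" and measure alternatives in $\mathbb L_2$ norm.

Theorem 3 of [18] shows that a wavelet thresholding test has separation rate at most $C(\ln n/n)^{\gamma/(1+2\gamma)}$ over $\mathcal B^\delta_{2,\infty}\cap\mathcal W^*_{2/(1+2\gamma)}$. It assumes that $T$ is proportional to $n$ and that $2\delta>\gamma/(1+2\gamma)$. For general $T$, the power condition of [18] involves $1/n+n/T^2$, which is not small when $T\le\sqrt n$. Optimality is discussed there by comparison with the lower bounds of Fromont, Laurent and Reynaud-Bouret [6]. Those bounds, like the results of Ingster and Kutoyants [9], concern the intensity of a single Poisson process.

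Related work addresses other questions. Sansonnet [17] estimates $h$, and Hoffmann and Trabs [8] estimate a dispersal density across scales. Rubin-Delanchy and Heard [16] give an exact likelihood ratio test for a triggering effect. Permutation tests based on repeated trials are studied in [1, 20], and Mossel and Sridhar [14] recover the graph of a Hawkes process. We know of no earlier minimax lower bound for testing in (1.1).

We obtain matching upper and lower bounds from three observations.

1. Since $h\ge0$, its $\mathbb L_1$ norm is a linear functional. It can be detected above the threshold $\min(n^{-1/2},T/n)$.
2. If delays are measured from well separated children, their histogram is exactly multinomial under $\mathcal H_0$, however dense the parents are.
3. Below the $\mathbb L_1$ threshold, the model can be approximately simulated from an experiment with a product likelihood. This gives the lower bounds.

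Several ingredients are borrowed. Histograms of delays go back to [15], and weighted aggregation of conditional tests is used in [6, 18]. Counting exceedances at many thresholds is the idea of higher criticism [5]. Our priors and second moment computations follow the method of Ingster and Baraud [2, 10]; see [4] for the sharp Gaussian rates under sparsity. Mixing priors over resolution levels is due to Spokoiny [19], who proved that adaptation costs a power of $\ln\ln n$ in white noise. A triple logarithm was found by Liu, Gao and Samworth [13] in sparse changepoint detection, where it also comes from combining sparsity with a search over scales.

Section 2 describes the test and Section 3 states the results. Section 4 concludes, and Section 5 contains the proofs.

## 2 Description of the testing procedure

Throughout, $n\ge16$, $T\ge4$, and $h$ is supported in $(-1,1)$ with $0\le h\le R_\infty$. We observe the parents and the process $N_c$ on $[-1,T+1]$, but not the genealogy. Their law is $\mathbb P_{\mu_c,h}$. A test $\Phi$, possibly randomized, has level $\alpha$ if $\mathbb P_{\mu,0}(\Phi=1)\le\alpha$ for every $\mu>0$. Set
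$$a=\|h\|_1,\qquad \nu=\frac nT,\qquad m=\min\Big(\frac1{\sqrt n},\frac Tn\Big),\qquad L=\ln\frac e{nm^2}.$$
Then $1/n\le m\le n^{-1/2}$, $\nu m\le1$, $L\ge1$ and $nm^2L\le1$.

For $j\ge0$, let $\mathcal I_j$ be the partition of $[-1,1)$ into $2^{j+1}$ dyadic cells of length $2^{-j}$. Let $h_j$ be the orthogonal projection of $h$ on the functions that are constant on these cells. Put
$$\sigma_j=\sqrt{n2^{-j}},\qquad \theta_I=\sqrt{n2^j}\int_Ih\quad(I\in\mathcal I_j).$$
We have
$$\sum_{I\in\mathcal I_j}\theta_I=a\sqrt{n2^j},\qquad \sum_{I\in\mathcal I_j}\theta_I^2=n\|h_j\|_2^2,\qquad \theta_I\le R_\infty\sigma_j,\qquad \theta_I^2\le R_\infty na.\tag{2.1}$$

### 2.1 The single tests

Fix $\alpha\in(0,1)$. The first two tests detect the mass $a$, and the others detect peaks of $h$.

**The edge test.** Let $N_{tot}$ be the total number of children and $E=[-1,1)\cup(T-1,T+1]$. Set
$$\Delta=\frac{4N_{tot}}{T+2}-N_c(E),\qquad \Phi^{\rm e}=\mathbf 1\Big\{\Delta>\sqrt{\frac{12N_{tot}}{\alpha(T+2)}}\Big\}.$$

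**The coincidence test.** Let $G(u)=N_c([u-1,u+1]\cap[1,T-1])$. Set
$$M=\sum_{i=1}^nG(U_i)-\nu\int_0^TG,\qquad V=\nu\int_0^TG^2,\qquad \Phi^{\rm c}=\mathbf 1\{M>\sqrt{3V/\alpha}\}.$$

**The anchored tests.** We call *blocks* the intervals $[4k-3,4k-1)$ for $1\le k\le\lfloor T/4\rfloor$. The first child in each nonempty block is an *anchor*. Denote the anchors by $X_1,\dots,X_K$. The windows $(X_k-1,X_k+1]$ are disjoint and lie in $[0,T]$. For $I\in\mathcal I_j$ let
$$Y_I=\#\{(k,i):X_k-U_i\in I\}.$$
Under $\mathcal H_0$ and given $N_c$, these are cell counts of a multinomial vector with $n$ trials. Each cell has probability
$$\pi_j=K2^{-j}/T\le2^{-j}/4.$$

For an integer $t$ with $1\le t\le\sigma_j$, define
$$S_{j,t}=\#\{I\in\mathcal I_j:Y_I\ge n\pi_j+t\sigma_j\}.$$
For $x>0$, let $q_{j,t}(x)$ be the smallest integer $q\ge0$ such that $S_{j,t}>q$ has probability at most $e^{-x}$ under this multinomial law. Set
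$$\Phi_{j,t,x}=\mathbf 1\{S_{j,t}>q_{j,t}(x)\}.$$

### 2.2 The multiple test

Call weights $w=(w_j)_{j\ge0}$ *admissible* if $1\le w_j\le j+2$ and $\sum_je^{-w_j}\le1$. With $x_{j,t}=\ln(3/\alpha)+w_j+t\ln2$, define
$$\widetilde\Phi^w_\alpha=\max\Big(\Phi^{\rm c},\ \max_{j\ge0,\ 1\le t\le\sigma_j}\Phi_{j,t,x_{j,t}}\Big),\qquad \Phi^w_\alpha=\max\big(\Phi^{\rm e},\widetilde\Phi^w_\alpha\big).$$
Only levels with $2^j\le n$ occur, so finitely many tests are aggregated. We write $\Phi^*_\alpha$ for the test with weights $w_j=2\ln(j+2)$. It depends only on $\alpha$, $n$ and $T$.

## 3 Main theoretical results

We fix $\alpha,\beta\in(0,1)$ with $\alpha+\beta<1$.

### 3.1 Probability of first kind error

**Proposition 1.** *For admissible weights, $\Phi^w_\alpha$ has level $\alpha$. Moreover, $\widetilde\Phi^w_\alpha$ rejects with probability at most $\alpha$ whenever $N_c$ is a finite point process independent of the parents.*

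### 3.2 Probability of second kind error

We begin with the single tests.

**Theorem 1.** *There are constants $C_1,C_2$, depending only on $\alpha,\beta,\mu_c,R_\infty$, such that (i) and (ii) hold.*

*(i) If $\nu a\ge C_1$, then $\mathbb P_{\mu_c,h}(\Phi^{\rm e}=0)\le\beta$.*

*(ii) If $a\sqrt n\ge C_2(1+\nu a)$, then $\mathbb P_{\mu_c,h}(\Phi^{\rm c}=0)\le\beta$.*

*(iii) For each $C_0>0$ there is $A=A(C_0,\beta,\mu_c,R_\infty)\ge1$ with the following property. Let $a\le C_0m$, $j\ge0$, $x\ge1$, and let $t\ge A$ be an integer. Put $D_j(t)=\#\{I\in\mathcal I_j:\theta_I\ge At\}$. Suppose that either*
$$D_j(t)\ge A\big(\sqrt{2^{j+1}x}\,e^{-t^2/4}+x\big)\tag{3.1}$$
*or*
$$D_j(t)\ge1\quad\text{and}\quad2^{j+1}e^{-t^2/2}\le e^{-x}.\tag{3.2}$$
*Then $t\le\sigma_j$ and $\mathbb P_{\mu_c,h}(\Phi_{j,t,x}=0)\le\beta$.*

For the multiple test this gives three sufficient conditions, none of which requires regularity.

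**Theorem 2.** *There is $C=C(\alpha,\beta,\mu_c,R_\infty)$ such that, for all admissible weights, $\mathbb P_{\mu_c,h}(\Phi^w_\alpha=0)\le\beta$ as soon as one of the following holds for some $j\ge0$:*
$$\|h\|_1>Cm,\qquad \max_{I\in\mathcal I_j}\theta_I>C\sqrt{j+1},\qquad \|h_j\|_2^2>Cm\sqrt{\frac{2^j(L+\ln w_j)}n}.\tag{3.3}$$

The weight enters the last condition through $\ln w_j$. For aggregated quadratic tests it enters through $w_j$ itself; see [6, Theorem 2].

### 3.3 Uniform separation rates

Let $\psi=\mathbf 1_{(1/2,1]}-\mathbf 1_{[0,1/2]}$. For $j\ge0$, let $\beta_{j,k}=2^{j/2}\int h(x)\psi(2^jx-k)\,dx$ be the Haar coefficients of $h$. As in [18], the Besov and weak Besov bodies are defined by
$$h\in\mathcal B^\delta_{2,\infty}(R)\iff\sum_k\beta_{j,k}^2\le R^22^{-2j\delta}\quad\text{for all }j\ge0,$$
$$h\in\mathcal W^*_p(R')\iff\sup_{s>0}\,s^p\,\#\{(j,k):|\beta_{j,k}|>s\}\le R'^p.$$

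Let $\mathcal S_{\delta,\gamma}$ be the set of functions $h$ as in Section 2 that belong to $\mathcal B^\delta_{2,\infty}(R)\cap\mathcal W^*_p(R')$, where $p=2/(1+2\gamma)$. We allow $\delta=0$ or $\gamma=0$, meaning that the corresponding constraint is dropped. The uniform separation rate of a test is
$$\rho(\Phi,\mathcal S,\beta)=\inf\Big\{\rho>0:\sup_{h\in\mathcal S,\ \|h\|_2>\rho}\mathbb P_{\mu_c,h}(\Phi=0)\le\beta\Big\}.$$
For $x\ge1$ define
$$r_{\delta,\gamma}(x)=\min\left\{\sqrt m,\quad m^{\frac{2\delta}{1+2\delta}},\quad\Big(\frac{m^2x}n\Big)^{\frac\delta{1+4\delta}},\quad\Big(\frac{\ln n}n\Big)^{\frac\gamma{1+2\gamma}}\right\}.\tag{3.4}$$
In the next two theorems, the constants $c,C,n_0>0$ depend on $\alpha,\beta,\mu_c,R,R',R_\infty$ and on the indices in the statement. They do not depend on $n$ or $T$.

**Theorem 3 (minimax rate).** *Let $\delta,\gamma\ge0$. For all $n\ge n_0$ and $T\ge4$,*
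$$c\,r_{\delta,\gamma}(L)\le\inf_{\Phi\text{ of level }\alpha}\rho(\Phi,\mathcal S_{\delta,\gamma},\beta)\le C\,r_{\delta,\gamma}(L).$$
*The upper bound is attained by $\Phi^w_\alpha$ with weights depending only on $\delta$, $n$ and $T$.*

**Theorem 4 (adaptive rate).** *Let $L^*=L+\ln\ln\ln n$.*

*(i) For all $\delta,\gamma\ge0$, $n\ge16$ and $T\ge4$,*
$$\rho(\Phi^*_\alpha,\mathcal S_{\delta,\gamma},\beta)\le C\,r_{\delta,\gamma}(L^*).$$

*(ii) Let $\gamma\ge0$ and $0<\delta_1<\delta_2$. For all $n\ge n_0$, $T\ge4$ and every test $\Phi$ of level $\alpha$, there is $\delta\in[\delta_1,\delta_2]$ such that*
$$\rho(\Phi,\mathcal S_{\delta,\gamma},\beta)\ge c\,r_{\delta,\gamma}(L^*).$$

Suppose first that $T\ge\sqrt n$, which includes the regime of [18]. Then $m=n^{-1/2}$ and $L=1$, and the rates do not depend on $T$:

| Range of indices | Minimax rate | Adaptive rate |
|---|---|---|
| $\gamma>\max(2\delta,1/2)$ | $(\ln n/n)^{\gamma/(1+2\gamma)}$ | the same |
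| $\delta>1/4$ and $\gamma\le2\delta$ | $n^{-2\delta/(1+4\delta)}$ | $(\sqrt{\ln\ln\ln n}/n)^{2\delta/(1+4\delta)}$ |
| $\delta\le1/4$ and $\gamma\le1/2$ | $n^{-1/4}$ | the same |

In the first range, the rate of [18] is indeed optimal in model (1.1), and the condition $2\delta>\gamma/(1+2\gamma)$ can be removed. In the other two ranges, $\Phi^*_\alpha$ achieves a strictly faster rate. The gain is a power of $n$ whenever $\gamma<\max(2\delta,1/2)$. For instance, when $\delta=\gamma=1/2$, the bound of [18] is $(\ln n/n)^{1/4}$ and the minimax rate is $n^{-1/3}$.

Suppose next that $T\asymp n^\tau$ with $0\le\tau<1/2$. Then $L\asymp L^*\asymp\ln n$, so adaptation is free. For $\gamma=0$, the smallest term of (3.4) is:

- the first if $\delta\le(1-\tau)/2$;
- the third if $(1-\tau)/2<\delta<1/(2-4\tau)$;
- the second if $\delta\ge1/(2-4\tau)$.

Thus all four terms of (3.4) are needed.

### 3.4 Self-exciting children

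The conclusion of [18] raises the problem of including self-excitation. Suppose that, given the parents, $N_c$ has conditional intensity
$$\mu_c+\sum_{i=1}^nh(t-U_i)+\int_{[-1,t)}g(t-s)\,dN_c(s),\tag{3.5}$$
where $g\ge0$ is unknown and $\int_0^\infty g\le\varrho<1$.

**Theorem 5.** *In model (3.5), $\widetilde\Phi^w_\alpha$ has level $\alpha$ for every $g$. There is $C=C(\alpha,\beta,\mu_c,R_\infty,\varrho)$ such that, for $T\ge C\sqrt n$, Theorems 2, 3 and 4 hold with $\widetilde\Phi^w_\alpha$ in place of $\Phi^w_\alpha$. The constants depend on $g$ only through $\varrho$. The lower bounds hold even for tests that know $g$.*

## 4 Conclusion

The minimax and adaptive separation rates in the Poissonian interactions model are $r_{\delta,\gamma}(L)$ and $r_{\delta,\gamma}(L^*)$, logarithmic factors included. Positivity forces an undetected alternative to have small mass. This explains both the rate $n^{-1/4}$ without any regularity and the very small price of adaptation.

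We have not optimized the constants or studied the test numerically. Inhibition, and feedback from the children to the parents, are not covered by our arguments.

## 5 Proofs

The letters $c,C$ denote positive constants that may change from line to line. They never depend on $n,T,j,t,h$ or the weights. The lemmas are proved in Section 5.8.

To treat (1.1) and (3.5) together, we use the cluster representation of Hawkes and Oakes [7]. Each parent has a Poisson$(a)$ number of *direct* children, at independent delays with density $h/a$. Each orphan or direct child at $x$ is then replaced by $x+\mathcal C$, with independent copies of a finite random set $\mathcal C\subset[0,\infty)$ containing $0$.

Put $\chi=\mathbb E|\mathcal C|^2$. In model (1.1), $\mathcal C=\{0\}$ and $\chi=1$. In model (3.5), $|\mathcal C|$ is the total progeny of a Poisson branching process, and $\chi\le(1-\varrho)^{-3}$. We let $N^k$ denote the whole *family* of parent $k$, or of the orphans when $k=0$. Constants may depend on an upper bound for $\chi$.

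We use the following standard facts.

- **Negative association [11].** Multinomial counts satisfy $\mathbb E\prod_If_I(Y_I)\le\prod_I\mathbb Ef_I(Y_I)$ for nonnegative nondecreasing $f_I$. Hence $S=\sum_I\mathbf 1\{Y_I\ge\tau\}$ satisfies $\operatorname{Var}S\le\mathbb ES$ and Bernstein's bound $\mathbb P(S>\mathbb ES+\sqrt{2x\mathbb ES}+x)\le e^{-x}$.
- **The Efron–Stein inequality [3].** For a function $F$ of independent variables, $\operatorname{Var}F\le\sum_k\mathbb E(F-F_k)^2$ whenever $F_k$ does not depend on the $k$th variable.
- **The Mecke formula and the Poincaré inequality [12].** For a Poisson process $\xi$ with intensity measure $\lambda$,
$$\mathbb E\sum_{z\in\xi}f(z,\xi)=\int\mathbb Ef(z,\xi\cup\{z\})\,\lambda(dz),\qquad\operatorname{Var}f(\xi)\le\int\mathbb E\big(f(\xi\cup\{z\})-f(\xi)\big)^2\lambda(dz).$$

### 5.1 Proof of Proposition 1

Suppose $N_c$ is independent of the parents. Given $N_c$, the statistic $M$ is centered with variance at most $V$, so $\Phi^{\rm c}$ rejects with probability at most $\alpha/3$. The anchored tests together reject with probability at most $\sum_{j,t}e^{-x_{j,t}}\le\alpha/3$.

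Under $\mathbb P_{\mu,0}$ and given $N_{tot}$, the count $N_c(E)$ is binomial with parameters $N_{tot}$ and $4/(T+2)$. By Chebyshev's inequality, $\Phi^{\rm e}$ rejects with probability at most $\alpha/3$. ∎

### 5.2 Proof of Theorem 1

Part (i) is proved in model (1.1). Parts (ii) and (iii) are proved with clusters, assuming $T\ge4\chi$ in (ii). We need three lemmas.

**Lemma 5.1.** *For $k\ge1$, the mean measure of $N^k$ has density at most $\chi a/T$, and $\mathbb E|N^k|^2\le Ca$. For every interval $J$ of length at most $2$, the mean and the variance of $N_c(J)$ are at most $C(1+\nu a)$.*

Call a parent *good* if it has exactly one direct child, this child lies in a block, and no other family meets that block. The direct child of a good parent is an anchor, because $\mathcal C\subset[0,\infty)$. Let $F$ be the number of good parents.

**Lemma 5.2.** *If $0<\nu a\le C_0$, then $\mathbb P(F<c_0na)\le C/(na)$, where $c_0,C>0$ depend only on $C_0,\mu_c,R_\infty,\chi$.*

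**Lemma 5.3.** *Let $0\le n_1\le n$ and $\pi\le1/2$. Let $\omega$ and $\omega'$ be the probabilities of one set under $\mathrm{Bin}(n,\pi)$ and $\mathrm{Bin}(n-n_1,\pi)$. Then*
$$(\omega-\omega')^2\le\omega\big(e^{2n_1^2\pi/n}-1\big).$$

**Proof of (i).** The direct children have mean intensity exactly $\nu a$ on $[1,T-1]$. Their expected number in $E$ is therefore $2\nu a$, and
$$\mathbb E\Delta=\nu a\Big(\frac{4T}{T+2}-2\Big)\ge\frac23\nu a.$$
The variable $N_{tot}$ is Poisson with mean $\mu_c(T+2)+na$. Together with Lemma 5.1, this shows that $\operatorname{Var}\Delta$ and the mean of the squared threshold are at most $C(1+\nu a)$. The inequalities of Chebyshev and Markov give
$$\mathbb P(\Phi^{\rm e}=0)\le C(1+\nu a)/(\nu a)^2,$$
which proves (i).

**Proof of (ii).** Write $M=\sum_{i=1}^n\sum_{k=0}^nM_{ik}$, where
$$M_{ik}=\int_{[1,T-1]}\Big(\mathbf 1\{|x-U_i|\le1\}-\frac2T\Big)dN^k(x).$$
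The $M_{ii}$ are independent and $|M_{ii}|\le|N^i|$, so their sum has variance at most $Cn$. Every direct child is within distance $1$ of its parent. Thus Lemma 5.1 gives
$$\mathbb EM_{ii}\ge a\,\frac{T-2}T\Big(1-\frac{2\chi}T\Big)\ge\frac a4.$$

For $k\ne i$, the variable $M_{ik}$ is centered conditionally on $N^0$ and all pairs $(U_l,N^l)$ with $l\ne i$. Consequently, if $i\ne i'$, $k\ne i$ and $k'\ne i'$, then $\mathbb EM_{ik}M_{i'k'}=0$ unless $(k,k')=(i',i)$. It follows that
$$\mathbb E\Big(\sum_i\sum_{k\ne i}M_{ik}\Big)^2\le\sum_i\mathbb E\Big(\sum_{k\ne i}M_{ik}\Big)^2+\sum_{i\ne i'}\mathbb EM_{ii'}^2\le2\,\mathbb EV.$$
For the last step, integrate over $U_i$ first and bound each variance by a second moment. Then use that $G$ is the sum of the nonnegative contributions of the families.

By Lemma 5.1, $\mathbb EV\le Cn(1+\nu a)^2$. So $\mathbb EM\ge na/4$ and $\operatorname{Var}M\le Cn(1+\nu a)^2$. As in (i),
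$$\mathbb P(\Phi^{\rm c}=0)\le C(1+\nu a)^2/(na^2),$$
which proves (ii).

**Proof of (iii).** Take $A\ge R_\infty$. In both cases some cell has $\theta_I\ge At$. By (2.1),
$$1\le t\le\sigma_j\qquad\text{and}\qquad na\ge A^2/R_\infty.$$
Write $\sigma=\sigma_j$, $\pi=\pi_j$, $\ell=2^{j+1}$, $D=D_j(t)$ and $\tau=n\pi+t\sigma$. The constants below do not depend on $A$.

*The critical value.* Let $\omega=\mathbb P(\mathrm{Bin}(n,\pi)\ge\tau)$. Since $n\pi\le\sigma^2/4$ and $t\le\sigma$, Bernstein's inequality gives $\omega\le e^{-t^2/2}$. Negative association gives
$$q_{j,t}(x)\le\ell\omega+\sqrt{2\ell\omega x}+x.\tag{5.1}$$
Under (3.2), a union bound gives $q_{j,t}(x)=0$.

*Conditioning.* Let $\mathcal G$ be generated by the positions of the orphans, the positions of the direct children together with the indices of their parents, and the clusters. It determines the anchors, the good parents, and the number $n_1$ of parents with at least one child.

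Given $\mathcal G$, the $U_i$ are independent. A childless parent is uniform on $[0,T]$, since the number of direct children is independent of the parent's position. If parent $i$ has a single direct child, at $y\in[1,T-1]$, then $y-U_i$ has density $h/a$. Therefore
$$Y_I\ge Y_I^0+Y_I^1,$$
where, given $\mathcal G$:

- $Y^0$ counts the childless parents and is multinomial with $n-n_1$ trials and cell probabilities $\pi$;
- $Y^1$ counts the good parents and is multinomial with $F$ trials and cell probabilities $a^{-1}\int_Ih$;
- $Y^0$ and $Y^1$ are independent.

We have $\mathbb En_1\le na\le C_0\sqrt n$. Put $C_3=4C_0/\beta$. By Markov's inequality and Lemma 5.2, for $A$ large the event
$$\Omega=\{n_1\le C_3\sqrt n,\ F\ge c_0na\}$$
has probability at least $1-\beta/2$. We now work conditionally on $\mathcal G$, on $\Omega$.

*Cells carrying signal.* Let $\theta_I\ge At$ and $y=\mathbb EY_I^1$. Then $y\ge c_0\theta_I\sigma\ge c_0At\sigma$. Also $\mathbb EY_I^0\ge n\pi-C_3\sigma$. For $A$ large, the mean of $Y_I^0+Y_I^1$ thus exceeds $\tau$ by at least $y/2$, and
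$$\mathbb P(Y_I^0+Y_I^1<\tau)\le\frac{4(\sigma^2+y)}{y^2}\le\frac4{(c_0A)^2}+\frac4{c_0A}\le\frac\beta{16}.$$
This settles case (3.2).

For $A$ large we also have $\mathbb P(Y_I^0\ge\tau)\le\omega\le\beta/16$. Markov's inequality, applied to the $D$ cells carrying signal, shows that
$$S^1=\#\{I:Y_I^0<\tau\le Y_I^0+Y_I^1\}$$
is at least $D/2$ with probability at least $1-\beta/4$.

*The background.* Let $S^0=\#\{I:Y_I^0\ge\tau\}$. Its variance is at most $\ell\omega$. Since $2n_1^2\pi/n\le C_3^2/\ell$, Lemma 5.3 gives $\mathbb ES^0\ge\ell\omega-C\sqrt{\ell\omega}$. Hence, after increasing $C$, we have $S^0\ge\ell\omega-C\sqrt{\ell\omega}$ with probability at least $1-\beta/4$.

Altogether, with unconditional probability at least $1-\beta$,
$$S_{j,t}\ge S^0+S^1\ge\ell\omega-C\sqrt{\ell\omega}+D/2.$$
Under (3.1) and for $A$ large, this exceeds the bound (5.1). ∎

### 5.3 Proof of Theorem 2

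Suppose that $\mathbb P_{\mu_c,h}(\Phi^w_\alpha=0)>\beta$. Then every single test in $\Phi^w_\alpha$ accepts with probability greater than $\beta$. We show that all three conditions in (3.3) fail.

*First condition.* Parts (i) and (ii) of Theorem 1 give $\nu a<C_1$ and $a\sqrt n<C_2(1+C_1)$. Hence $a\le C_0m$ for a constant $C_0$. Take the corresponding $A$ from part (iii), and fix $j$.

*Second condition.* Since $x_{j,t}\le\ln(3/\alpha)+j+2+t$, there is an integer $t_1$ such that
$$A\le t_1\le C\sqrt{j+1}\qquad\text{and}\qquad2^{j+1}e^{-t_1^2/2}\le e^{-x_{j,t_1}}.$$
As (3.2) must fail, $\max_I\theta_I<At_1\le C\sqrt{j+1}$.

*Third condition.* Put $L_j=L+\ln w_j$ and
$$y=m\sqrt{n2^j}=2^{j/2}e^{(1-L)/2}.$$
By (2.1), $\sum_I\theta_I\le C_0y$, and it suffices to prove
$$\sum_I\theta_I^2\le Cy\sqrt{L_j}.\tag{5.2}$$
If $L_j\ge(j+1)/2$, this follows from the bound on $\max_I\theta_I$.

Otherwise let $t_0=\lceil\max(A,2\sqrt{L_j})\rceil$. Since (3.1) fails and $x_{j,t}\le Ctw_j$, for all integers $t\ge A$ we have
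$$D_j(t)\le C\big(\sqrt{2^jtw_j}\,e^{-t^2/4}+tw_j\big).$$
Therefore
$$\sum_I\theta_I^2\le At_0\sum_I\theta_I+A^2\sum_{t_0\le t<t_1}(t+1)^2D_j(t)\le C\Big(y\sqrt{L_j}+\sqrt{2^jw_j}\,e^{-t_0^2/8}+w_jt_1^4\Big).$$
The second term in parentheses is at most $2^{j/2}e^{-L/2}\le y$. Since $L<(j+1)/2$ and $\ln2>1/2$, the third satisfies
$$w_jt_1^4\le C(j+1)^3\le C2^{j/2}e^{-(j+1)/4}\le Cy.$$
This proves (5.2). ∎

### 5.4 Proof of the upper bounds in Theorems 3 and 4

Let $h\in\mathcal S_{\delta,\gamma}$ be accepted with probability greater than $\beta$. Then all the conditions in (3.3) fail. We bound $\|h\|_2$ by a constant times each term of (3.4).

*First term.* We have $\|h\|_2^2\le R_\infty a\le Cm$. A term with $\delta=0$ or $\gamma=0$ equals $1$, so below we may take the relevant index positive.

*Second term.* The Besov condition gives $\|h-h_j\|_2^2\le C2^{-2j\delta}$. Also $\|h_j\|_2^2\le2^ja^2\le C2^jm^2$. Taking $2^j\asymp m^{-2/(1+2\delta)}$ yields $\|h\|_2^2\le Cm^{4\delta/(1+2\delta)}$.

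*Third term.* Let $x=L$ for Theorem 3 and $x=L^*$ for Theorem 4. Let $j^*$ be the largest integer with
$$2^{j^*(1+4\delta)}\le n/(m^2x).$$
Then $0\le j^*\le3\log_2n$. For Theorem 3, choose the admissible weights $w_{j^*}=1$ and $w_j=j+2$ for $j\ne j^*$. For Theorem 4, $w_{j^*}=2\ln(j^*+2)$. In both cases $L+\ln w_{j^*}\le Cx$, so
$$\|h\|_2^2\le Cm\sqrt{2^{j^*}x/n}+C2^{-2j^*\delta}\le C(m^2x/n)^{2\delta/(1+4\delta)}.$$

*Fourth term.* If $I\in\mathcal I_j$ supports the wavelet $(j,k)$, then
$$|\beta_{j,k}|\le\theta_I/\sqrt n\le\min\big(C\sqrt{(j+1)/n},\ R_\infty2^{-j/2}\big).$$
Use the first bound when $2^j\le n$ and the second otherwise. All coefficients are then at most $s=C\sqrt{\ln n/n}$ in modulus. The two father wavelet coefficients contribute at most $a^2\le C/n$ to $\|h\|_2^2$. Hence
$$\|h\|_2^2\le\frac Cn+\int_0^s2u\,(R'/u)^p\,du\le C\Big(\frac{\ln n}n\Big)^{2\gamma/(1+2\gamma)}.\qquad∎$$

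### 5.5 Proof of the lower bound in Theorem 3

Fix $\eta=(1-\alpha-\beta)/2$ and $\Lambda=(8+2/\mu_c)/\eta$. The first lemma reduces the problem to the computation one would make in white noise. Total variation distance is denoted by $d_{TV}$.

**Lemma 5.4.** *Let $\Pi$ be a finitely supported prior on reproduction functions with common integral $a\in(0,1/4]$. Let $\mathbb P_\Pi=\int\mathbb P_{\mu_c,h}\,d\Pi(h)$ and $\mu'=\mu_c+\nu a$. If $h,h'$ are independent with law $\Pi$, then*
$$d_{TV}(\mathbb P_{\mu',0},\mathbb P_\Pi)\le\frac{na^2}2+6\nu a+\frac{24}n+\eta+\frac12\Big(\mathbb Ee^{\Lambda n\langle h,h'\rangle}-1\Big)^{1/2}.$$

In particular, suppose that
$$a\le2\varepsilon m\qquad\text{and}\qquad\mathbb Ee^{\Lambda n\langle h,h'\rangle}\le e^{4e\Lambda\varepsilon^2}+o(1),\tag{5.3}$$
where $o(1)$ is uniform in $T$. For a small enough constant $\varepsilon$ and $n\ge n_0$, the distance is less than $1-\alpha-\beta$. Every test of level $\alpha$ then accepts some $h$ in the support of $\Pi$ with probability greater than $\beta$.

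Let $b>0$, and let $D\ge1$ and $\ell\ge2D$ be powers of two. Cut $[0,1/2)$ into $D$ equal strata. In each stratum choose, independently and uniformly, one dyadic cell of length $1/\ell$. Let $\Pi(\ell,D,b)$ be the law of the function equal to $b\sqrt\ell$ on the chosen cells and to $0$ elsewhere. Under this prior,
$$a=Db/\sqrt\ell,\qquad\|h\|_2^2=Db^2.$$

**Lemma 5.5.** *(i) The prior $\Pi(\ell,D,b)$ is carried by $\mathcal S_{\delta,\gamma}$ if*
$$b\sqrt\ell\le R_\infty,\qquad Db^2\le R^2\ell^{-2\delta},\qquad C_pDb^p\le R'^p,$$
*where $C_p$ depends only on $p$.*

*(ii) Let $h\sim\Pi(\ell,D,b)$ and $h'\sim\Pi(\ell',D',b')$ be independent, with the same integral $a$ and with $\ell\le\ell'$. For $\lambda>0$,*
$$\mathbb Ee^{\lambda\langle h,h'\rangle}\le\exp\Big(2\lambda a^2e^{\lambda bb'\sqrt{\ell/\ell'}}\Big).$$

*Choice of parameters.* Let $v=r_{\delta,\gamma}(L)^2<1$. We use the conventions $1/0=\infty$, $v^\infty=0$ and $v^{-\infty}=\infty$. By (3.4),
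$$v\le m,\qquad v^{1+\frac1{2\delta}}\le m^2,\qquad v^{2+\frac1{2\delta}}\le\frac{m^2L}n\le\frac1{n^2},\qquad v^{1+\frac1{2\gamma}}\le\frac{\ln n}n.\tag{5.4}$$
Define
$$b_0^2=\max\Big\{\min\Big(v,\frac Ln\Big),\ v^{1+\frac1{2\gamma}}\Big\},\qquad D_0=\frac v{b_0^2},\qquad\ell_0=\min\big(b_0^{-2},v^{-\frac1{2\delta}}\big),$$
$$a_0^2=\frac{D_0^2b_0^2}{\ell_0}=\max\big\{v^2,\ v^{2+\frac1{2\delta}}/b_0^2\big\}.$$
These definitions and (5.4) give
$$D_0\ge1,\qquad a_0\le m,\qquad b_0^2\ell_0\le1,\qquad D_0b_0^2\le\ell_0^{-2\delta},\qquad D_0b_0^p\le1.\tag{5.5}$$
Since $1/n\ge m^2$, formula (3.4) also gives $v\ge m^{2-c}$ for some $c=c(\delta,\gamma)>0$. Thus $D_0/\ell_0=a_0^2/v\le m^c\le1/4$ for $n\ge n_0$.

We claim that, for some $C_4=C_4(\delta,\gamma)$ and $n\ge n_0$,
$$nb_0^2\le C_4\ln\frac e{na_0^2}.\tag{5.6}$$
If $b_0^2\le L/n$, this follows from $a_0\le m$.

Otherwise $\gamma>0$ and $1/n<b_0^2=v^{1+1/(2\gamma)}\le\ln n/n$. With $\zeta=2\gamma/(1+2\gamma)$, this reads
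$$n^{-\zeta}<v\le(\ln n/n)^\zeta.$$
The lower bound on $v$ and (5.4) force the strict inequalities $2\zeta>1$ and $\zeta(2+\frac1{2\delta})>2$. The upper bound on $v$ then gives
$$na_0^2\le\max\big\{nv^2,\ n^2v^{2+\frac1{2\delta}}\big\}\le n^{-c}$$
for $n\ge n_0$. As $nb_0^2\le\ln n$, the claim follows.

*Conclusion.* Let $D$ and $\ell$ be the largest powers of two not exceeding $D_0$ and $\ell_0$, and let $b=\varepsilon b_0$. Then
$$2D\le\ell,\qquad a^2\le2\varepsilon^2a_0^2,\qquad\|h\|_2^2\ge\varepsilon^2v/2.$$
For small $\varepsilon$, (5.5) and Lemma 5.5(i) show that the prior is carried by $\mathcal S_{\delta,\gamma}$. If also $\Lambda\varepsilon^2C_4\le1$, then (5.6) gives
$$2\Lambda na^2e^{\Lambda nb^2}\le4\Lambda\varepsilon^2\,na_0^2\cdot\frac e{na_0^2}=4e\Lambda\varepsilon^2.$$
By Lemma 5.5(ii), condition (5.3) holds. Every test of level $\alpha$ therefore has separation rate at least $\varepsilon\sqrt{v/2}$. ∎

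### 5.6 Proof of Theorem 4(ii)

If $L\ge\ln\ln\ln n$, then $L^*\le2L$, and Theorem 3 at $\delta_1$ gives the result. So assume $L<\ln\ln\ln n$. Then $m=n^{-1/2+o(1)}$, uniformly in $T$.

If $\delta_1<\max(1/4,\gamma/2)$, then for large $n$ the third term of (3.4) at $\delta_1$ exceeds the first or the fourth, for both $x=L$ and $x=L^*$. Theorem 3 again applies. In the remaining case we shrink the interval so that $\delta_1>\max(1/4,\gamma/2)$.

Let $H=n/(m^2L^*)=n^{2+o(1)}$. Let $\mathcal J$ be the set of integers $j$ such that $2^{j(1+4\delta)}=H$ for some $\delta=\delta(j)\in[\delta_1,\delta_2]$. For large $n$,
$$|\mathcal J|\ge c\ln n,\qquad n^c\le2^j\le n^{1-c}\quad(j\in\mathcal J).$$

Set $a=\varepsilon m$ and $b^2=\varepsilon^2L^*/n$. Let $D_j$ be the smallest power of two not less than $a2^{j/2}/b$. Since $a/b=n^{o(1)}$, we have $1\le D_j\le2^{j-1}$ for large $n$. Put $b_j=a2^{j/2}/D_j\in(b/2,b]$.

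All the priors $\Pi_j=\Pi(2^j,D_j,b_j)$ have integral $a$. Under $\Pi_j$,
$$\tfrac12\varepsilon^22^{-2j\delta(j)}\le\|h\|_2^2\le\varepsilon^22^{-2j\delta(j)}.$$
Moreover, uniformly in $j\in\mathcal J$,
$$b_j2^{j/2}\to0,\qquad D_jb_j^p\le n^{\frac1{1+4\delta_1}-\frac1{1+2\gamma}+o(1)}\to0.$$
For $\varepsilon\le R$ and large $n$, the prior $\Pi_j$ is thus carried by $\mathcal S_{\delta(j),\gamma}$. The third term of $r_{\delta(j),\gamma}(L^*)$ equals $2^{-j\delta(j)}$, so under $\Pi_j$
$$\|h\|_2\ge\varepsilon\,r_{\delta(j),\gamma}(L^*)/\sqrt2.$$

Let $\Pi$ be the uniform mixture of the $\Pi_j$, and take $\Lambda\varepsilon^2\le1/4$. Then $\Lambda nb^2\le\ln\ln\ln n$. Given the levels $j,j'$ of two independent draws, Lemma 5.5(ii) yields
$$\mathbb E\big(e^{\Lambda n\langle h,h'\rangle}\mid j,j'\big)\le\exp\Big(2\Lambda\varepsilon^2\exp\big(2^{-|j-j'|/2}\ln\ln\ln n\big)\Big).$$
This is always at most $\sqrt{\ln n}$. It is at most $e^{2e\Lambda\varepsilon^2}$ unless $2^{|j-j'|/2}<\ln\ln\ln n$, an event of probability $O(\ln\ln n/\ln n)$. Hence (5.3) holds.

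Every test of level $\alpha$ therefore accepts, with probability greater than $\beta$, some $h$ in the support of some $\Pi_j$. The result follows with $\delta=\delta(j)$. ∎

### 5.7 Proof of Theorem 5

When $h=0$, the process $N_c$ is independent of the parents, so Proposition 1 gives the level.

Let $T\ge\max(2C_2,(1-\varrho)^{-3})\sqrt n$, where $C_2$ is the constant of Theorem 1(ii) with clusters. Then $T\ge4\chi$, $m=n^{-1/2}$ and $C_2\nu a\le a\sqrt n/2$. So the coincidence test alone detects every $h$ with $a\ge2C_2m$. This replaces the first step of Section 5.3. The rest of Sections 5.3 and 5.4 uses only Theorem 1(iii), which was proved with clusters.

For the lower bounds, attach independent clusters to the children of model (1.1). This produces model (3.5) and requires no knowledge of $\mu_c$ or $h$. Any test in (3.5) therefore gives a randomized test in (1.1) with the same power function. ∎

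### 5.8 Proof of lemmas

#### 5.8.1 Proof of Lemma 5.1

The direct children of parent $k$ have mean density at most $a/T$, and $\mathbb E|\mathcal C|\le\chi$. This gives the first claim. The size $|N^k|$ is compound Poisson, so $\mathbb E|N^k|^2\le\chi a+\chi^2a^2\le Ca$, because $a\le2R_\infty$.

Let $Z(x)=|(x+\mathcal C)\cap J|$. Then $\int\mathbb EZ(x)\,dx\le\int\mathbb EZ(x)^2dx\le2\chi$. Moreover,
$$\mathbb E\big(N^k(J)^2\mid U_k\big)=\int h(x-U_k)\,\mathbb EZ(x)^2dx+\Big(\int h(x-U_k)\,\mathbb EZ(x)\,dx\Big)^2.$$
The last integral is at most $\chi a$. Averaging over $U_k$ gives $\mathbb EN^k(J)^2\le(1+\chi a)\,2\chi a/T$. Finally, $N^0(J)$ has mean and variance at most $2\chi\mu_c$, and the families are independent. ∎

#### 5.8.2 Proof of Lemma 5.2

For a block $J$, let $\kappa_J=\mathbb P(N^1(J)>0)$. Then $n\kappa_J\le2\chi C_0$ and $\kappa_J\le1-e^{-2R_\infty}$. Hence $(1-\kappa_J)^{n-1}\ge c$. Summing over blocks,
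$$\mathbb E(F\mid N^0)=\sum_J\vartheta_J\mathbf 1\{N^0(J)=0\},\qquad\vartheta_J=2\nu ae^{-a}(1-\kappa_J)^{n-1}\in[c\nu a,\,2\nu a].$$
There are at least $T/8$ blocks, and $\mathbb P(N^0(J)=0)\ge e^{-2\chi\mu_c}$. Thus $\mathbb EF\ge cna$.

Each block contains the direct child of at most one good parent. Deleting family $k\ge1$ affects only the blocks it meets, so it changes $F$ by at most $|N^k|$. By the Efron–Stein inequality, $\operatorname{Var}(F\mid N^0)\le Cna$.

Adding an orphan with cluster $\mathcal C$ changes $\mathbb E(F\mid N^0)$ by at most $2\nu a|\mathcal C|$. By the Poincaré inequality,
$$\operatorname{Var}\mathbb E(F\mid N^0)\le4(\nu a)^2\mu_c(T+2)\chi\le Cna.$$
So $\operatorname{Var}F\le Cna$, and Chebyshev's inequality concludes. ∎

#### 5.8.3 Proof of Lemma 5.3

Take $n$ independent Bernoulli$(\pi)$ variables $\xi_i$. Set to zero those indexed by a uniform random set $B$ of size $n_1$. The new sum has law $\mathrm{Bin}(n-n_1,\pi)$.

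With respect to the original law, the new vector has density $\mathbb E_B\prod_{i\in B}\frac{1-\xi_i}{1-\pi}$. Let $y=\pi/(1-\pi)\le2\pi$, and let $B'$ be an independent copy of $B$. The second moment of this density is
$$\mathbb E(1+y)^{|B\cap B'|}\le\sum_k\binom{n_1}k\Big(\frac{yn_1}n\Big)^k\le e^{2n_1^2\pi/n}.$$
The Cauchy–Schwarz inequality gives the result. ∎

#### 5.8.4 Proof of Lemma 5.4

The parents are exchangeable given $N_c$, so we may regard them as an unordered set. Whenever a construction below produces more than $n$ parents, its output is a fixed arbitrary configuration.

*Step 1: distinct parents.* Under $\mathbb P_{\mu_c,h}$ there are Poisson$(na)$ direct children, and each picks its parent's index uniformly. Two of them pick the same index with probability at most $na^2/2$.

Up to this error in total variation, the data can be generated as follows. Draw pairs $(x,s)$ from a Poisson process with intensity
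$$\nu h(s)\mathbf 1\{x-s\in[0,T]\}.$$
Each pair gives a child at $x$ and a parent at $x-s$. Add the orphans, and complete the parents to $n$ with independent uniform points.

*Step 2: homogeneous children.* Delete the pairs with $x\in E$, and add orphans on $E$ at rate $\nu a$. The expected numbers of deletions and additions are $2\nu a$ and $4\nu a$. The law therefore changes by at most $6\nu a$. Call the new law $\mathbb P'_h$.

Under $\mathbb P'_h$, the children form a homogeneous Poisson process $X$ of rate $\mu'$. Independently, each child $x\in[1,T-1]$ has a parent with probability $\kappa=\nu a/\mu'$, at a delay with density $h/a$. The remaining parents are independent and uniform.

*Step 3: a product experiment.* For $x\in X\cap[1,T-1]$, let
$$d_x=|X\cap[x-2,x+2]|,\qquad\nu_x=\frac\nu{2d_x}.$$
Under $\mathbb Q_0$ we observe $X$ and, given $X$, independent Poisson processes $\xi_x$ of rates $\nu_x$ on $[-1,1]$. Under $\mathbb Q_h$, each $\xi_x$ independently receives, with probability $\kappa$, one extra point with density $h/a$.

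Place a parent at $x-s$ for each $x$ and each $s\in\xi_x$. Apart from the extra points, this gives a Poisson process on $[0,T]$ with intensity
$$u\longmapsto\sum_{x:\,|x-u|\le1}\frac\nu{2d_x}\le\frac\nu2.$$
The inequality holds because all children in the sum are within distance $2$ of one another. Add a conditionally independent Poisson process that brings this intensity to exactly $\nu/2$. Then complete the parents to $n$ with uniform points. This randomization does not depend on $h$.

Before completion, the background parents form a homogeneous Poisson process independent of $X$ and of the extra points. The total number of parents at that stage is Poisson with mean at most $n/2+na\le3n/4$. It exceeds $n$ with probability at most $12/n$.

Outside this event, the output can be coupled exactly with $\mathbb P'_h$ under $\mathbb Q_h$, and with $\mathbb P_{\mu',0}$ under $\mathbb Q_0$. Writing $\mathbb Q_\Pi=\int\mathbb Q_h\,d\Pi(h)$, we obtain
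$$d_{TV}(\mathbb P_{\mu',0},\mathbb P_\Pi)\le\frac{na^2}2+6\nu a+\frac{24}n+d_{TV}(\mathbb Q_0,\mathbb Q_\Pi).$$

*Step 4: the second moment.* The law of $X$ is the same under $\mathbb Q_0$ and every $\mathbb Q_h$. By the Mecke formula, the likelihood ratio is
$$Z_h=\prod_x\Big(1+\frac\kappa{a\nu_x}\int h(s)\,\big(d\xi_x(s)-\nu_x\,ds\big)\Big).$$
Consequently,
$$\mathbb E_{\mathbb Q_0}(Z_hZ_{h'}\mid X)=\prod_x\Big(1+\frac{\kappa^2\langle h,h'\rangle}{a^2\nu_x}\Big)\le\exp\Big(\frac{2\nu}{\mu'^2}\langle h,h'\rangle\sum_xd_x\Big).$$
The Mecke formula also gives $\mathbb E\sum_xd_x\le\mu'T(1+4\mu')$. By Markov's inequality, outside an event of probability at most $\eta$ that depends only on $X$, the last exponential is at most $e^{\Lambda n\langle h,h'\rangle}$ for all $h,h'$.

Total variation is at most half the square root of the chi-square divergence. Applying this conditionally on $X$ completes the proof. ∎

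#### 5.8.5 Proof of Lemma 5.5

(i) The first condition bounds $\|h\|_\infty$. The Haar coefficients vanish at levels $i$ with $2^i\ge\ell$, and every other level has energy at most $Db^2$. So the second condition gives the Besov constraint.

For the weak Besov constraint, we list the nonzero coefficients.

- Level $0$ has one, of modulus $a\le b\sqrt D$.
- Levels with $2\le2^i\le D$ have none, because all strata carry the same mass.
- Each level with $2D\le2^i<\ell$ has $D$, of modulus $b\sqrt{2^i/\ell}$.

Since $p\le2$, summing gives $\sum_{i,k}|\beta_{i,k}|^p\le C_pDb^p$. The third condition therefore implies the weak Besov constraint.

(ii) Given $h$, the product $\langle h,h'\rangle$ is a sum of $D'$ independent variables with values in $[0,B]$, where $B=bb'\sqrt{\ell/\ell'}$. Their means add up to $2a^2$, since $\mathbb Eh'=2a\mathbf 1_{[0,1/2)}$. For $0\le y\le B$ we have $e^{\lambda y}\le1+\lambda ye^{\lambda B}$. Taking expectations and multiplying gives the bound. ∎
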